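# Locally Optimal Variational Autoencoders Satisfy One Inequality Beyond the Sum of Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** At stationary points, the ELBO of a Gaussian variational autoencoder (VAE) is a sum of three entropies (Damm et al., 2023). On the encoder side this is a moment equation. It holds for every decoder and every data set, and it does not distinguish maxima from saddle points. We ask for all laws of this kind. For flexible encoders, we show that the means and variances of each latent satisfy one further closed-form inequality at local maxima. Up to boundary cases they satisfy nothing else, and we also determine the joint constraints on all latents. The answer has a sharp consequence for posterior collapse. A latent whose means vanish on all $N$ data points is commonly counted as inactive. At a local maximum, its variances can still carry $\frac13\log N-O(1)$ of the $\log N$ nats that identify a data point, but never more than $\frac13\log N+2$. The factor $\frac13$ is optimal even for global maxima. Finally, for an unrestricted Gaussian decoder with fixed variance, we exhibit an open set of data sets on which every global maximum encodes exclusively in the variances.

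## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014; Rezende et al., 2014) is fitted to data $x_1,\dots,x_N$ by maximizing

$$\mathcal F(\Phi,\Theta)=\big\langle \mathbb E_{q_n}\log p_\Theta(x_n|z)-D_{\rm KL}(q_n\|p)\big\rangle .\tag{1}$$

Here $\langle\cdot\rangle$ and $\operatorname{Var}$ denote mean and variance over $n$, and we usually omit the index inside them. The prior is $p=\mathcal N(0,\mathbb I)$ on $\mathbb R^H$. The encoder distributions are $q_n=\mathcal N(\nu_n,T_n)$ with $T_n=\operatorname{diag}(u_{n1},\dots,u_{nH})$ and $u=\tau^2$.

Damm et al. (2023) showed that at stationary points the averaged KL term equals the prior entropy minus the average encoder entropy. Behind this is the fact that each latent, whose index we drop, satisfies

$$\langle\nu\rangle=0,\qquad\langle\nu^2+u\rangle=1.\tag{2}$$

Neither the decoder nor the data appear in (2). This suggests a question: *which other relations does optimality force on an encoder, whatever the decoder and the data are?*

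For a single latent, the answer can be given at once. Stationarity forces nothing beyond (2). Local maximality forces

$$\langle u\nu^2\rangle+\frac{\langle u\nu\rangle^2}{\langle\nu^2\rangle}\le\frac12\quad\text{if }\langle\nu^2\rangle>0,\qquad\qquad \operatorname{Var}u\le\frac12\quad\text{if }\langle\nu^2\rangle=0.\tag{3}$$

Conversely, any distinct Gaussians that satisfy (2), and satisfy (3) strictly, occur at a local maximum of some Gaussian VAE with learned decoder variance.

The second case of (3) is a fourth-order condition, and it bears on posterior collapse. Damm et al. concluded from their identity that collapse can be read off the variances alone. The widespread active-units criterion (Burda et al., 2016) uses the means alone, and we determine how much it can miss. Let $I_h\le\log N$ be the mutual information between a uniformly drawn index $n$ and $z_h$. If all means of latent $h$ vanish at a local maximum, then

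$$I_h\le\tfrac13\log N+2,\tag{4}$$

and this is attained up to an additive constant.

## 2 RELATED WORK

The entropy-sum result has been extended to exponential families and further models (Lücke and Warnken, 2022; Warnken et al., 2025) and turned into a learning objective (Velychko et al., 2024). These results use first-order conditions only. The second equation in (2) is also known as the variance law (Asperti, 2020). Our reduction in Section 3.1 follows the reparameterization of Damm et al.

Second-order analyses exist for linear VAEs (Lucas et al., 2019), for complete collapse with affine decoders (Doutsas and Figliuzzi, 2026), and for the collapsed coordinates of nonlinear VAEs (Li, 2026). Their criteria involve spectra of the data or of decoder residuals. Li finds that the mean and the variance of a collapsed latent lose stability at the same threshold, and leaves the selection of a branch to higher-order terms. Theorem 6 shows that the pure variance branch can be the global optimum.

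Closest to (4) is the bound $I_h\le\frac12\log(1+\operatorname{Var}\nu/u)$ used by Clapham et al. (2026) to justify mean-based collapse criteria. It assumes that $u$ does not depend on the input. We treat input-dependent variances, for which vanishing means no longer imply vanishing information.

Several of our tools are known. We use Price's (1958) identity, and condition (a) below is the fixed-point equation of Gaussian variational inference (Opper and Archambeau, 2009). Condition (c) is a variational relative of the missing-information principle (Louis, 1982). Splitting a distribution into a mixture of narrower ones is the idea of stochastic localization (Eldan, 2013). We split all $q_n$ with one shared random variable and then refit the prior.

## 3 THE ENCODER AT LOCAL MAXIMA

Two assumptions are in force throughout.

**Assumption 1.** The decoder depends on $z$ only through $W^0z+b^0$, where $W^0$ and $b^0$ are unconstrained parameters. The functions $U_n(z)=-\log p_\Theta(x_n|z)$ are integrable under every nondegenerate Gaussian.

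The remaining architecture and the observable distribution are arbitrary.

**Assumption 2.** The encoder outputs can be varied freely. That is, the continuous map $\Phi\mapsto(\nu_n,u_n)_{n\le N}$ is open at the point considered. For statements about global maxima it is also onto.

This holds if the means and log-variances are separate linear read-outs of hidden features whose $N$ feature vectors are linearly independent. It is more than the entropy identity needs.

### 3.1 A Reparameterized Objective

Fix $\Theta$ and let $\Psi_n(m,C)=\mathbb E_{\mathcal N(m,C)}U_n$. This function is smooth and obeys Price's identity,

$$\nabla_C\Psi_n=\tfrac12\nabla_m^2\Psi_n.\tag{5}$$

Replace $(W^0,b^0)$ by $(W^0A,\,b^0+W^0b)$ and the encoder outputs by $(\nu',T')$. The negative ELBO becomes

$$\Lambda=\big\langle\Psi(A\nu'+b,\,AT'A^{\rm T})+D_{\rm KL}(\mathcal N(\nu',T')\|p)\big\rangle.\tag{6}$$

Now take $A=\operatorname{diag}(\alpha)$ and hold $m_n=A\nu_n'+b$ and $c_{nh}=\alpha_h^2u'_{nh}$ fixed. Then $\Lambda$ is minimized by $b=\langle m\rangle$ and $\alpha_h^2=\operatorname{Var}m_h+\langle c_h\rangle$. The minimum is

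$$G(m,c)=\langle\Psi(m,\operatorname{diag}c)\rangle+\frac12\sum_h\Big[\log\big(\operatorname{Var}m_h+\langle c_h\rangle\big)-\langle\log c_h\rangle\Big].\tag{7}$$

The sum over $h$ is the difference of prior and encoder entropies. Whenever (2) holds, the point $(m,c)=(\nu,u)$ has $A=\mathbb I$ and $b=0$. A local or global maximum of $\mathcal F$ then gives a minimum of $G$ of the same kind.

### 3.2 Necessary Conditions

**Theorem 1.** At every local maximum of the ELBO, $\langle\nu\rangle=0$, and there are symmetric matrices $K_n$ such that

- (a) $(K_n)_{hh}=1/u_{nh}$;
- (b) $\langle KT\rangle=\langle T+\nu\nu^{\rm T}\rangle$;
- (c) $\langle s^{\rm T}Ks\rangle\ge\sum_h\big(\langle s_h\rangle^2+2\langle\nu_hs_h\rangle^2\big)$ for all $s_1,\dots,s_N\in\mathbb R^H$.

*Proof.* Put $K_n=\mathbb I+\nabla_m^2\Psi_n(\nu_n,T_n)$, and differentiate (6) using (5). Stationarity in $\nu_n'$ gives $\nabla_m\Psi_n=-\nu_n$, so stationarity in $b$ gives $\langle\nu\rangle=0$. Stationarity in $u'_{nh}$ is (a). Stationarity in $A$ reads $\langle\nabla_m\Psi\,\nu^{\rm T}+\nabla_m^2\Psi\,T\rangle=0$, which is (b).

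The diagonal of (b) gives (2), so $(\nu,u)$ is a local minimum of $G$. Hence

$$0\le\frac{d^2}{d\varepsilon^2}G(\nu+\varepsilon s,u)\Big|_{\varepsilon=0}=\langle s^{\rm T}(K-\mathbb I)s\rangle+\sum_h\big(\operatorname{Var}s_h-2\langle\nu_hs_h\rangle^2\big),$$

which is (c). ∎

**Corollary 1.** At a local maximum, each latent with $\langle\nu^2\rangle>0$ satisfies the first inequality in (3). For $h\ne l$ and all real $\lambda$,

$$|1-\lambda|\,|\langle\nu_h\nu_l\rangle|\le\Big\langle\Big|\frac{\tau_l}{\tau_h}-\lambda\frac{\tau_h}{\tau_l}\Big|\Big\rangle.\tag{8}$$

*Proof.* Restricted to one latent, (c) says $\langle s^2/u\rangle\ge\langle s\rangle^2+2\langle\nu s\rangle^2$. Equivalently, the Gram matrix of the vectors $\sqrt u$ and $\sqrt{2u}\,\nu$ is at most the identity. By (2), this means

$$\begin{pmatrix}\langle\nu^2\rangle&-\sqrt2\langle u\nu\rangle\\-\sqrt2\langle u\nu\rangle&1-2\langle u\nu^2\rangle\end{pmatrix}\succeq0,$$

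which gives (3).

By (b), $\langle\nu_h\nu_l\rangle=\langle K_{hl}u_l\rangle=\langle K_{hl}u_h\rangle$. By (c), $K_n\succeq0$, so $|K_{hl}|\le1/(\tau_h\tau_l)$. Together these give (8). ∎

Thus two latents have uncorrelated means whenever the ratio of their variances is a constant other than one. This is an exact nonlinear counterpart of the alignment with principal axes found for linear and linearized VAEs (Lucas et al., 2019; Rolínek et al., 2019).

If the means of a latent vanish, (c) restricted to that latent is just the Cauchy–Schwarz inequality, with equality at $s=u$. The point is then necessarily degenerate, and the constraint appears at fourth order.

**Theorem 2.** If all means of a latent vanish at a local maximum, then $V=\operatorname{Var}u\le\frac12$ for that latent.

*Proof.* Let $t$ take the values $\pm\sqrt3$ with probability $\frac16$ each, and the value $0$ otherwise. Its first five moments are those of a standard Gaussian. Change only the given latent, setting

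$$m_n=\varepsilon t\,u_n,\qquad c_n=u_n-\varepsilon^2u_n^2.$$

By (5), the Taylor expansion of $\Psi_n$ along this path is

$$\sum_{j=0}^5\frac{(\varepsilon u_n)^j}{j!}\,\mathrm{He}_j(t)\,\partial_m^j\Psi_n+O(\varepsilon^6),$$

where $\mathrm{He}_j$ are the Hermite polynomials. Averaged over $t$, the reconstruction term therefore changes by $O(\varepsilon^6)$, whatever the decoder is.

Since $\langle u\rangle=1$, the average change of $G$ is

$$\tfrac12\mathbb E\log\big(1+\varepsilon^2((t^2-1)V-1)\big)-\tfrac12\langle\log(1-\varepsilon^2u)\rangle+O(\varepsilon^6)=\tfrac14V(1-2V)\,\varepsilon^4+O(\varepsilon^6).$$

At a local minimum of $G$, this is nonnegative for small $\varepsilon$. ∎

### 3.3 Sufficiency of the Conditions

For the converse we use the Gaussian decoder

$$p_\Theta(x|z)=\mathcal N\big(x;\;w\,f(W^0z+b^0)+w_0,\;\sigma^2\mathbb I\big).\tag{9}$$

The nonlinearity $f:\mathbb R^H\to\mathbb R$ is fixed, and $W^0,b^0,w,w_0,\sigma^2$ are all trained. For $H=1$, this is a VAE–1 of Damm et al. with one hidden unit.

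**Theorem 3.** Let $q_1,\dots,q_N$, with $N\ge2$, be distinct Gaussians with diagonal covariances and $\langle\nu\rangle=0$. Let symmetric matrices $K_n$ satisfy (a) and (b). Then there are a dimension $D$, distinct data points in $\mathbb R^D$, and a bounded smooth $f$ such that the $q_n$ are the encoder distributions at a stationary point of the VAE (9). The point can be made a local maximum in each of these cases:

- (i) Condition (c) is strict for $s\neq0$, and no ratio $u_{nh}/u_{nl}$ with $h\ne l$ is constant in $n$.
- (ii) $H=1$, all means vanish, and $\operatorname{Var}u<\frac12$.

The proof is in Appendix A. For $H=1$, conditions (a) and (b) reduce to (2), and the two cases are the strict forms of (3). So the list of constraints is complete up to boundary cases.

## 4 INFORMATION HIDDEN IN THE VARIANCES

Fix a latent $h$, and let $q_n$ and $p$ now denote its marginals. Then $I_h=\langle D_{\rm KL}(q\|\langle q\rangle)\rangle\le\log N$ (Hoffman and Johnson, 2016). The active-units statistic is $\eta=\langle\nu^2\rangle$.

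Centered Gaussians become mutually singular as the ratios of their variances diverge. By Theorem 3, stationary points can therefore have $\eta=0$ and $I_h$ arbitrarily close to $\log N$. Maxima behave differently.

**Theorem 4.** The bound

$$I_h\le\big(\tfrac13+10\sqrt\eta\big)\log N+2$$

holds at every local maximum with $\eta=0$, and at every global maximum. For each $N\ge4$, some VAE (9) has a local maximum with $\eta=0$ and $I_h\ge\frac13\log N-1$.

*Proof.* Put $\rho=\sqrt\eta$. The bound is trivial unless $\rho\le\frac1{15}$, which we assume. Define

$$\tilde u=\frac u{1+\rho u},\qquad w=\Big(1-\frac23\tilde u\Big)^2,\qquad\kappa(u)=\frac{u-1-\log u}2.$$

Using $(\langle q\rangle+p)/2$ as reference distribution gives

$$I_h\le\log2+\tfrac\eta2+\langle\min(\log N,\kappa)\rangle\le\log2+\tfrac\eta2+\langle w\rangle\log N+\langle(1-w)_+\kappa\rangle.$$

The factor $(1-w)_+$ is at most $\min(1,4u/3)$ and vanishes for $u\ge15/4$. Hence $(1-w)_+\kappa\le\max\{2/(3e),\kappa(15/4)\}<\frac34$. It remains to show that $\langle w\rangle\le\frac13+10\rho$.

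For $\eta=0$, Theorem 2 gives $\langle w\rangle=\frac19+\frac49V\le\frac13$.

Now consider a global maximum with $\eta>0$. Let $y=\rho u$, $s=\sqrt\rho\,u/\sqrt{1+y}$ and $t\sim\mathcal N(0,1)$. Set $m=\nu+st$ and $c=u-s^2=\tilde u$. The mixture of $\mathcal N(m_n,c_n)$ over $t$ is exactly $q_n$, so the average reconstruction term is unchanged. By (7),

$$0\le\mathbb E\log Y+\langle\log(1+y)\rangle,\qquad Y=1+2t\langle\nu s\rangle+(t^2-1)\langle s^2\rangle-t^2\langle s\rangle^2.\tag{10}$$

For $\lambda\in\{1,2\}$, let $Z=1+\lambda\rho(t^2-3)/2>0$. We use $\log Y\le\log Z+Y/Z-1$.

Since $\mathbb Et^2=\mathbb E[t^2Z]=1$, Jensen's inequality gives $\mathbb E[t^2/Z]\ge1$ and $\mathbb E[t^2/Z^2]\ge1$. Gaussian integration by parts then gives

$$\mathbb E[(t^2-1)/Z]=-\lambda\rho\,\mathbb E[t^2/Z^2]\le-\lambda\rho.$$

Also $\mathbb E[t/Z]=0$, and

$$\mathbb E\Big[\log Z+\frac1Z-1\Big]\le\frac{\mathbb E(Z-1)^2}{2(1-3\lambda\rho/2)^2}=\rho^2C_\lambda,\qquad C_\lambda=\frac{3\lambda^2}{4(1-3\lambda\rho/2)^2}.$$

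Thus (10) implies

$$\lambda\rho\langle s^2\rangle+\langle s\rangle^2-\langle\log(1+y)\rangle\le\rho^2C_\lambda.$$

By (2), $\langle s\rangle^2\ge2\sqrt\rho\langle s\rangle-\rho=\langle2y/\sqrt{1+y}-y\rangle-\rho^3$. Moreover,

$$\log(1+y)\le\frac y{\sqrt{1+y}},\qquad\frac y{\sqrt{1+y}}-\frac y{1+y}\ge\frac{y^2}{2(1+y)^2}.$$

Inserting these estimates and dividing by $\rho^2$ yields

$$\tfrac12\langle\tilde u^2\rangle+(\lambda-1)\langle u\tilde u\rangle\le\rho+C_\lambda.$$

The case $\lambda=1$ gives $\langle\tilde u^2\rangle\le\frac32+\frac{15}2\rho$. The case $\lambda=2$ gives $\langle u\tilde u\rangle\le4.8$, so $\langle\tilde u\rangle=1-\rho^2-\rho\langle u\tilde u\rangle\ge1-5\rho$. Therefore $\langle w\rangle\le\frac13+10\rho$.

For the last claim, let $j=\lceil N/3\rceil-1$. Choose distinct variances with mean one. Let $j$ of them tend to zero with diverging ratios, and let the others tend to $N/(N-j)$. Then $V\to j/(N-j)<\frac12$, so Theorem 3(ii) applies. Moreover $\liminf I_h\ge\frac jN\log N>\frac13\log N-1$. ∎

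**Global maxima.** The factor $\frac13$ is not an effect of poor local maxima. A two-parameter decoder with latent-dependent variance approaches it at its global optimum as $k\uparrow\frac12$ below.

**Theorem 5.** Fix an irrational $k\in(0,\frac12)$. Let $H=D=1$ and $p_\Theta(x|z)=\mathcal N(x;0,|wz+b|^{-2k})$ with $\Theta=(w,b)$. For every sufficiently large $N$, there are data for which the ELBO attains its supremum, and every global maximum has

$$\nu_1=\dots=\nu_N=0,\qquad I_1\ge\frac k{1+k}\log N-1.$$

**Unrestricted decoders.** Encoding in the variances alone does not require a special architecture either.

**Theorem 6.** Let $H=D=1$ and $p(x|z)=\mathcal N(x;\mu(z),1)$, where $\mu$ ranges over all measurable functions. For $N=36$, there is a nonempty open set of data sets on which the ELBO attains its supremum, and every global maximum has $\nu_1=\dots=\nu_N=0$ and $I_1>0$.

The proofs are in Appendices B and C.

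## 5 DISCUSSION

For a flexible encoder, the moment equations behind the entropy sum are the only universal first-order laws of a latent. Local maxima add (3), which can be checked from encoder outputs alone. A stationary point that violates it is not a local maximum. The result also shows an asymmetry between collapse criteria: the variances determine the average KL cost of a latent exactly, whereas the means can overlook a third of the $\log N$ available nats.

The results have limits. The nonlinearity in Theorem 3 is built for the purpose and is multivariate when $H>1$, so a specific architecture may obey further laws. We do not decide the boundary cases. The constant $10$ in Theorem 4 is too large to be informative at the customary threshold $\eta=0.01$. The information in Theorem 6 is small, and we make no claim about how often training finds such solutions.

## A PROOF OF THEOREM 3

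We first choose the derivatives of the $\Psi_n$, and then realize them by a decoder. Suppose that the $m$-derivatives of $\Psi_n$ of orders one to four at $(\nu_n,T_n)$ equal those at $d=0$ of

$$P_n(d)=-\nu_n^{\rm T}d+\tfrac12d^{\rm T}(K_n-\mathbb I)d+M_n|d|^4.$$

The computation in Theorem 1 shows that $\Lambda$ is then stationary, for any numbers $M_n$.

**Case (i).** Take $M_n=M$. Write $A=E\operatorname{diag}(\alpha)$, where $E$ has unit diagonal, and use $(m,c,E,\alpha,b)$ as coordinates. The covariance argument of $\Psi_n$ is $C_n=E\operatorname{diag}(c_n)E^{\rm T}$. By (5), the Hessian of $\Lambda$ is $Q_0+MQ_1$, where $Q_0$ does not depend on $M$ and

$$Q_1=2\big\langle(\operatorname{tr}\delta C)^2+2\|\delta C\|_F^2\big\rangle.$$

If $Q_1=0$, then $\delta c=0$ and $\delta E_{hl}u_{nl}+\delta E_{lh}u_{nh}=0$ for all $n$. The assumption on ratios forces $\delta E=0$.

On the remaining variables $(m,\alpha,b)$, the form $Q_0$ is positive definite. Indeed, its $(\alpha,b)$ block is $\operatorname{diag}(2\mathbb I,\mathbb I)$, and the Schur complement is the $m$-Hessian of $G$, which is positive definite by strict (c). Hence $Q_0+MQ_1\succ0$ for large $M$.

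**Case (ii).** Since $0<V<\frac12$, we can choose $\beta$ with

$$\frac V2<\beta<\frac{3V}{4(1+V)}.$$

Take $M_n=\beta/(6u_n^2)$. Use the coordinates

$$m_n=tu_n+r_n,\quad\langle r\rangle=0,\qquad c_n=u_n(1+y_n)-m_n^2.$$

Give $t$ weight one and $r,y$ weight two. Up to terms of weight five, (5) shows that $\Psi_n$ changes by

$$\tfrac12(1-u_n)y_n+\beta\big(\tfrac12y_n^2-\tfrac13t^4u_n^2\big).$$

The other terms of $G$ change by $\frac12\log(1+\langle uy\rangle-t^2)-\frac12\langle\log(1+y-m^2/u)\rangle$. To the same accuracy, the total change is

$$\frac12\Big\langle\frac{r^2}u\Big\rangle+\frac14\Big[(1+2\beta)\langle y^2\rangle-\langle uy\rangle^2\Big]+\Big[\frac V4-\frac{\beta(1+V)}3\Big]t^4.$$

Since $\langle uy\rangle^2\le(1+V)\langle y^2\rangle$, this is at least a positive multiple of $|r|^2+|y|^2+t^4$.

**The nonlinearity.** Choose distinct reals $\xi_n$ with $\langle\xi\rangle=0$ and $\langle\xi^2\rangle=1$. We claim that for all large $R$ there is a bounded smooth $f$ such that, at each $q_n$:

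- $\mathbb Ef=\xi_n$, and its $m$-derivatives of orders one to four vanish;
- $\mathbb Ef^2=R$, and its $m$-derivatives of orders one to four are those of $2P_n$.

Let $\varphi_i$ enumerate the functions $\partial_m^\gamma q_n$ with $|\gamma|\le4$. They are linearly independent, because on a generic line the exponents of the distinct Gaussians are strictly ordered by growth. Let $\varphi_i^*$ be the dual basis of their span in $L^2$. The claim prescribes the vector

$$v^*=\Big(\int\varphi_if,\ \int\varphi_i(f^2-R)\Big)_i,$$

which does not depend on $R$.

For $v=(a,b)$ in the closed unit ball around $v^*$, put

$$f_0=\sum_ia_i\varphi_i^*,\qquad g=R+\sum_ib_i\varphi_i^*,\qquad f=f_0+\sqrt{2(g-f_0^2)}\,\sin(\omega z_1).$$

For large $R$, we have $g-f_0^2\ge1$. Let $\Pi_\omega(v)$ be the vector of integrals produced by this $f$. By the Riemann–Lebesgue lemma, $\Pi_\omega(v)\to v$ uniformly on the ball as $\omega\to\infty$. For large $\omega$, Brouwer's theorem gives a fixed point of $v\mapsto v^*+v-\Pi_\omega(v)$. This proves the claim.

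**The VAE.** Take $R$ to be an integer, $D=R^2-R$, $x_n=R\xi_ne_1$, $W^0=\mathbb I$ and $b^0=0$. Define $\Lambda$ by (6) with $\Psi_n=\frac12\mathbb Ef^2$, and put $\Delta=\langle\Psi\rangle-R/2$.

Optimizing exactly over $w,w_0,\sigma^2$ leaves the reconstruction loss

$$\frac D2\log\Big(R^2-\frac{R^2\langle\xi\,\mathbb Ef\rangle^2}{\langle\mathbb Ef^2\rangle-\langle\mathbb Ef\rangle^2}\Big)+\text{const}.$$

By (5), $\mathbb Ef$ differs from $\xi_n$ only by terms of order three, and in case (ii) only by terms of weight five. Up to such terms and a constant, the optimized negative ELBO is therefore

$$\Lambda-\Big(\frac2R+\frac1D\Big)\Delta^2.$$

This is stationary. The leading part of $\Delta$ does not depend on $R$. It is linear in case (i) and of weight two in case (ii). For large $R$, the positivity established above thus persists. In case (ii) we also use $\Lambda\ge G$ and the fact that the corrections depend only on $(m,c)$. The point is a local maximum of the ELBO. ∎

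## B PROOF OF THEOREM 5

**Decomposition.** For $w\ne0$, let $\zeta=wz+b$ have law $\mathcal N(m_n,c_n)$ under $q_n$. Maximizing the ELBO amounts to minimizing (7) with $U_n=\frac12x_n^2|\zeta|^{2k}-k\log|\zeta|$. With $g\sim\mathcal N(0,1)$, put

$$S=m^2+c,\qquad y=m/\sqrt c,\qquad\theta=m^2/S,\qquad a=x^2\,\mathbb E|g|^{2k},$$

$$\ell(y)=\mathbb E\log(y+g)^2-\mathbb E\log g^2,\qquad\psi(y)=(1+k)\log(1+y^2)-k\ell(y).$$

Up to a constant,

$$2G=\Gamma(S)+\big\langle x^2\mathbb E|\zeta|^{2k}-aS^k\big\rangle+\Xi,\tag{11}$$

where

$$\Gamma=\langle aS^k-(1+k)\log S\rangle+\log\langle S\rangle,\qquad\Xi=\langle\psi\rangle+\log\big(1-\langle m\rangle^2/\langle S\rangle\big).$$

The last two terms of (11) vanish when all $m_n=0$. The middle term is nonnegative, because

$$\mathbb Ee^{-\lambda\zeta^2}=(1+2\lambda c)^{-1/2}e^{-\lambda m^2/(1+2\lambda c)}\le(1+2\lambda S)^{-1/2}$$

and $s^k$ is a positive multiple of $\int_0^\infty(1-e^{-\lambda s})\lambda^{-k-1}d\lambda$.

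Jensen's inequality gives $\psi\ge\log(1+y^2)-C$. Cauchy–Schwarz gives $\langle m\rangle^2/\langle S\rangle\le\langle\theta\rangle$. Hence $\Xi\ge\langle\psi+\log(1-\theta)\rangle\ge-C$.

**A scalar inequality.** Let $\gamma=k/(1+k)<\frac13$. Gaussian integration by parts shows that $F=\ell'/2$ solves $F'+yF=1$ with $F(0)=0$. The function $\tilde F=y/(1+\gamma y^2)$ satisfies

$$\tilde F'+y\tilde F-1=\frac{(1-3\gamma)y^2+\gamma(1-\gamma)y^4}{(1+\gamma y^2)^2}.$$

So $\tilde F-F$ is positive for $y>0$, and of exact order $y^3$ near zero. Integrating, we obtain a constant $c_0>0$ with

$$(1-\gamma)\psi+\log\big(1-(1-\gamma)\theta\big)=\log(1+\gamma y^2)-\gamma\ell(y)\ge c_0\theta^2.$$

By concavity of the logarithm, this implies

$$\psi\ge\theta,\qquad \phi\psi+\log(1-\phi\theta)\ge c_0(\phi\theta)^2\quad\text{for }0\le\phi\le1-\gamma.\tag{12}$$

**The data.** Let $N_0=\lfloor N/(1+k)\rfloor$, $j=N-N_0$ and $\delta=N-(1+k)N_0\in(0,1+k)$. Choose $x_i$ with $a_i=R^{k(i-1)}$ for $i\in\mathcal A=\{1,\dots,j\}$. Set $x_n=0$ on the complement $\mathcal B$. We first take $N$ large and then $R$ large.

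With $s_i=R^{i-1}S_i$, up to a constant depending on $R$,

$$N\Gamma=\sum_{i\in\mathcal A}\big[s_i^k-(1+k)\log s_i\big]+\delta\log s_1+\delta\log\frac{\langle S\rangle}{S_1}+(1+k)\sum_{n\in\mathcal B}\log\frac{\langle S\rangle}{S_n}.$$

The terms in each $s_i$ tend to infinity at both ends of $(0,\infty)$, and each ratio is at least $1/N$.

Compare with the configuration $m=0$, $s_i=1$, and $S_n=1$ on $\mathcal B$. Wherever $G$ is at most its value there plus one, all $s_i$, all $S_n$ with $n\in\mathcal B$, and $\langle S\rangle$ are bounded above and away from zero, uniformly in $R$.

For large $R$, the ratio $S_2/\langle S\rangle$ is then small, so $\langle m\rangle^2/\langle S\rangle\le1-1/(2N)$. This bounds $\langle\psi\rangle$ and hence all $y_n$. The sublevel set is thus compact, and the minimum is attained. The case $w=0$ is not optimal: its best values are limits of configurations with equal $S_n$, and these lie outside the sublevel set.

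At a minimum, stationarity under a common rescaling of $m_1$ and $\sqrt{c_1}$ gives

$$S_1-m_1\langle m\rangle\le(1+k)\big(\langle S\rangle-\langle m\rangle^2\big).$$

Since $m_1\langle m\rangle\le(S_1+\langle m\rangle^2)/2$, we get $S_1\le3\langle S\rangle$. For large $R$, it follows that $\omega:=\langle1_{\mathcal A}S\rangle/\langle S\rangle\le4/N$.

**The means vanish.** Suppose that a minimum has some $\theta_n>0$. Given $(w,b)$, all points of $\mathcal B$ solve the same problem. We may therefore give all of them the encoder with the largest $\theta_n$ among them.

Let $\Theta_{\mathcal A}=\langle1_{\mathcal A}\theta\rangle$ and $\Theta_{\mathcal B}=\langle1_{\mathcal B}\theta\rangle\le1-\gamma$. By Cauchy–Schwarz,

$$r:=\Big(\frac{\langle m\rangle^2}{\langle S\rangle}-\Theta_{\mathcal B}\Big)_+\le\min\big\{\Theta_{\mathcal A},\ 2\sqrt{\omega\Theta_{\mathcal A}\Theta_{\mathcal B}}+\omega\Theta_{\mathcal A}\big\}.$$

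In particular, $r$ is small for large $N$. By (12), with $C_1$ depending only on $k$,

$$\Xi\ge\Theta_{\mathcal A}+c_0\Theta_{\mathcal B}^2+\log\Big(1-\frac r{1-\Theta_{\mathcal B}}\Big)\ge\Theta_{\mathcal A}+c_0\Theta_{\mathcal B}^2-r-C_1r(\Theta_{\mathcal B}+r).$$

Fix $\epsilon\in(0,1)$ with $2C_1\epsilon<c_0$.

- If $\Theta_{\mathcal A}\le\epsilon\Theta_{\mathcal B}$, then $\Xi\ge(c_0-2C_1\epsilon)\Theta_{\mathcal B}^2$.
- Otherwise $r\le(2\sqrt{\omega/\epsilon}+\omega)\Theta_{\mathcal A}$, and $\Xi\ge\Theta_{\mathcal A}/2$ for large $N$.

In both cases $\Xi>0$. Setting $m=0$ while keeping $S$ then decreases (11), a contradiction. So all $m_n$, and hence all $\nu_n$, vanish.

Finally, $c_i$ is of order $R^{1-i}$. As $R\to\infty$, each of $q_2,\dots,q_j$ becomes singular to all the other $q_n$. Since $j>\gamma N$, we obtain $I_1\ge\frac{j-1}N\log N-o(1)\ge\gamma\log N-1$. ∎

## C PROOF OF THEOREM 6

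Center the data and write $M_i=\langle x^i\rangle$. The optimal decoder is $\mu=\langle xq\rangle/\langle q\rangle$. Its gain in ELBO over complete collapse is

$$J=\frac12\int\frac{\langle xq\rangle^2}{\langle q\rangle}\,dz-\langle D_{\rm KL}(q\|p)\rangle.$$

Because $q_n/\langle q\rangle\le N$, we may differentiate under the integral, and $J$ is smooth. Its first term is at most $M_2/2$. So maximizers exist and lie in a compact set, locally uniformly in the data.

**Localization.** Let $X^\circ$ consist of the 36 numbers $(s+t)/\sqrt2$, with $s$ and $t$ running through the list $(-\sqrt3,0,0,0,0,\sqrt3)$. Then $(M_2,M_3,M_4)=(1,0,3)$. Comparing power series shows that $\langle e^{\lambda x}\rangle<e^{\lambda^2/2}$ for $\lambda\ne0$. For these data,

$$J\le\big\langle\log\mathbb E_pe^{x\mu-\mu^2/2}\big\rangle\le\log\mathbb E_p\big\langle e^{x\mu-\mu^2/2}\big\rangle\le0,$$

and $J=0$ only if all $q_n=p$. Hence, for data near $X^\circ$, all maximizers are near collapse.

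**Expansion.** Put $y=(\nu^2+u-1)/2$. Write $\nu=ax+\nu'$ and $y=bx+y'$ with $\langle x\nu'\rangle=\langle xy'\rangle=0$. With $O_i$ denoting terms of order $i$,

$$q/p=1+\nu\,\mathrm{He}_1+y\,\mathrm{He}_2+\nu y\,\mathrm{He}_3+\tfrac12y^2\mathrm{He}_4+O_3,$$

$$D_{\rm KL}(q\|p)=\tfrac12\nu^2+y^2-\nu^2y-\tfrac43y^3+\tfrac14\nu^4+2\nu^2y^2+2y^4+O_5.$$

The coefficients of $1,\mathrm{He}_1,\mathrm{He}_2$ in the first line are exact. The quadratic part of $J$ is

$$M_2(M_2-1)(\tfrac12a^2+b^2)-\tfrac12\langle\nu'^2\rangle-\langle y'^2\rangle.$$

Near collapse, $J$ is thus strictly concave in $(\nu',y')$, and the maximizing values are $O(a^2+b^2)$. Inserting them gives a smooth function $j(a,b)$. It is even in $a$, and hence smooth in $(a^2,b)$.

For $M_2=1$, the cubic part of $j$ comes from the KL term alone and equals $M_3(a^2b+\frac43b^3)$. If also $M_3=0$, put $L=a\,\mathrm{He}_1+b\,\mathrm{He}_2$. Up to $O_5$, the first term of $J$ is then

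$$\tfrac12\mathbb E_p\big[L^2(2-\langle q\rangle/p)\big]=\tfrac12a^2+b^2-2ab\langle\nu'\rangle-(a^2+4b^2)\langle y'\rangle-6b^2(a^2+b^2).$$

Subtracting the KL term gives

$$\begin{aligned}J={}&\big\langle(x^2-1)\big(2ab\,\nu'+(a^2+4b^2)y'\big)-\tfrac12\nu'^2-y'^2\big\rangle\\&-6b^2(a^2+b^2)-M_4\big(\tfrac14a^4+2a^2b^2+2b^4\big)+O_5.\end{aligned}$$

Completing squares shows that the quartic part of $j$ is

$$-\tfrac14a^4-\kappa b^2(a^2+b^2),\qquad\kappa=10-2M_4.$$

**The limiting problem.** The data $X^\circ$ have five distinct values, so their first four moments can be varied independently. Fix a nearby $X^*$ with $M_2=1$, $M_3=0$ and $\kappa$ slightly below $4$. Since $(\kappa-1)^2<9$, there is a $d$ with

$$\frac{\kappa-2}{2(\kappa-1)^2}<d<\frac4{9\kappa}.\tag{13}$$

Consider any sequence of data sets tending to $X^*$ with $M_3=\varepsilon\downarrow0$ and $(1-M_2)/\varepsilon^2\to d$. With $r=|(a,b)|$, we have $j\le C(\varepsilon^2r^2+\varepsilon r^3)-cr^4$ near collapse. So maximizers have $r=O(\varepsilon)$.

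In the variables $\alpha=a^2/\varepsilon^2\ge0$ and $B=b/\varepsilon$, the function $\varepsilon^{-4}j$ converges locally in $C^2$ to

$$P=-d(\tfrac12\alpha+B^2)+\alpha B+\tfrac43B^3-\tfrac14\alpha^2-\kappa B^2(\alpha+B^2).$$

One computes $P_B-4BP_\alpha=\alpha(1-2(\kappa-1)B)$. A critical point with $\alpha>0$ would therefore have

$$B=B_0:=\frac1{2(\kappa-1)},\qquad\alpha=2B_0-2\kappa B_0^2-d.$$

The last number is negative by (13). So $P$ attains its maximum on $\alpha=0$.

By the upper bound in (13), this maximum is positive. It is attained only at the larger root $B^*$ of $2B-2\kappa B^2=d$, which lies in $(1/(2\kappa),B_0)$. At $(0,B^*)$ we have $P_{\alpha\alpha}=-\frac12$, and the Hessian has determinant

$$(2\kappa B^*-1)(1-B^*/B_0)>0.$$

For small $\varepsilon$, all maximizers of $j$ thus lie in a half-disc around $(0,B^*)$ on which $j$ is strictly concave in $(\alpha,B)$.

**The means vanish exactly.** Let $(0,B_\varepsilon)$ maximize $j$ on the straight edge of the half-disc. By symmetry, it is a stationary point of $J$ with $\nu=0$. The variances are not constant there, because $b\ne0$.

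By (5) and stationarity in $u$, the Hessian of $J$ in the means is

$$Q(s,s')=-\Big\langle\frac{ss'}u\Big\rangle+\int\frac{g_sg_{s'}}{\langle q\rangle}\,dz,\qquad g_s(z)=z\Big\langle(x-\mu(z))\frac su\,q(z)\Big\rangle.$$

Optimality of $\mu$ gives $g_u=0$, so $Q(u,s')=-\langle s'\rangle$. The first term of $J$ is invariant under a common shift of the means, so also $Q(1,s')=-\langle s'\rangle$. Thus $1-u$ is a nonzero vector in the kernel of $Q$.

Since $Q$ is negative definite in the directions $\nu'$, its Schur complement $\partial_a^2j$ vanishes. Equivalently, $\partial_\alpha j(0,B_\varepsilon)=0$. By strict concavity, $(0,B_\varepsilon)$ is the unique global maximizer.

This holds eventually along every sequence of the stated kind. It therefore holds for all data sufficiently near $X^*$ that have $M_3>0$ and $(1-M_2)/M_3^2$ sufficiently near $d$. These data form a nonempty open set. ∎
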